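# A Short Route to Learning from Collective Behavior

Claude

*Autonomous unpublished manuscript*

## Abstract

Kearns and Wortman proved that the trajectories of a population of interacting agents can be learned efficiently whenever a single agent's strategy can be learned efficiently from I.I.D. examples. We prove their theorem by taking the expectation of one scalar inequality, with no coupling, no hybrid processes, and no auxiliary training distribution. We also give short proofs of their two applications, to mixture and multiplicative crowd affinity strategies.

## 1 Introduction

Many models of social behavior describe a population in which each member reacts to what the others have just done. An observer may try to fit a rule to each member and then run the fitted rules forward. The danger is that an early error leads the simulation into states that the real population never visits, where the fitted rules have no guarantee.

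Kearns and Wortman [7] formalized this problem and showed that the danger can be controlled. Their main theorem [7, Theorem 6] reduces learning from collective behavior to learning one strategy from I.I.D. data. Its proof introduces an "experimental distribution" over states and couples true and simulated actions through a rejection filter. It then sets aside badly predicted states with Markov's inequality and tunes the resulting threshold. Most of the remaining analysis in [7], including both appendices, applies the reduction to two classes of *crowd affinity* strategies.

The inequality underlying the reduction is by now standard. It is a relative of the simulation lemma of reinforcement learning [6]. The simplest earlier proof we know is the hybrid argument, which switches from one process to the other a step at a time (see Lin [9, Section 8.9.1]). Abate, Redig, and Tkachev [1] and Lobel and Parr [10] give sharp bounds when the one-step errors are uniformly small, the latter by tracking the overlap of two distributions over time.

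Here we construct no intermediate or joint process. We draw one trajectory of the *true* population and look at the ratio of its simulated probability to its true probability. This ratio has one factor per action, and a product cannot fall short of 1 by more than the total shortfall of its factors. Taking expectations finishes the proof.

Both ingredients are classical. The expression of $\mathcal L_1$ distance as an expected shortfall also underlies the expectation method of Hoang and Tessaro [3] in cryptography, and the bound on products is the Weierstrass product inequality. We have not seen the reduction proved this way, but we claim no novelty for the ingredients or for the trajectory inequality that they yield.

This paper provides:

- A proof of the reduction in full generality, whose analysis is a single chain of three steps.
- A proof that mixture strategies are learnable [7, Theorem 10], with no splitting of the sample and no separate low-variance case. It also covers the agent affinity class, which [7] left unanalyzed.
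- A proof that multiplicative strategies are learnable [7, Theorem 13], which estimates no ratios and needs no separate treatment of rarely seen actions.

The only outside results used are Hoeffding's inequality and the polynomial-time solvability of linear programs. The reduction itself uses neither.

Sections 2 and 3 recall the model and the strategy classes. Section 4 proves the main theorem and can be read directly after Section 2. Section 5 treats the applications, and Section 6 concludes.

## 2 The Model

The definitions in this section are those of [7].

### 2.1 Strategies and Trajectories

There are $N$ agents and a set $\mathcal S$ of $K$ actions. A *strategy* $c$ assigns to each population state $\vec s\in\mathcal S^N$ a probability vector $c(\vec s)$ over $\mathcal S$, with entries $c(a\mid\vec s)$. Agent $i$ follows an unknown strategy $c_i$ from a known class $\mathcal C$.

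The initial state has an unknown distribution $P$. At each step the agents draw their actions independently, given the previous state. A *$T$-trajectory* therefore has distribution

$$Q_{\vec c}(\vec s^{\,0},\dots,\vec s^{\,T})=P(\vec s^{\,0})\prod_{t=1}^T\prod_{i=1}^N c_i(s_i^t\mid \vec s^{\,t-1}).$$

### 2.2 Two Notions of Learning

A *model* $\hat M$ is a randomized algorithm that extends a given initial state to a $T$-trajectory. We write $Q_{\hat M}$ for the distribution of its output when the initial state is drawn from $P$.

**Definition 1** *The class $\mathcal C$ is* **polynomially learnable from collective behavior** *if some algorithm does the following for all $N$, $T$, $P$, $\vec c\in\mathcal C^N$, and $\epsilon,\delta>0$. Given independent draws from $Q_{\vec c}$, it runs in time polynomial in $N,T,\dim(\mathcal C),1/\epsilon,1/\delta$, and outputs a polynomial-time model $\hat M$ satisfying $\|Q_{\vec c}-Q_{\hat M}\|_1\le\epsilon$ with probability at least $1-\delta$.*

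Here $\dim(\mathcal C)$ is the complexity parameter of the class. The reduction does not depend on how it is defined. For the classes of Section 3 we seek time polynomial in $K$, as in [7].

An *example of $c$ under $D$* is a pair $\langle\vec s,y\rangle$ with $\vec s\sim D$ and $y\sim c(\vec s)$. The *error* of a hypothesis $\hat c$ is $\mathrm E_{\vec s\sim D}\|c(\vec s)-\hat c(\vec s)\|_1$.

**Definition 2** *The class $\mathcal C$ is* **polynomially learnable** *if some algorithm $A$ does the following for every $c\in\mathcal C$, every distribution $D$ over states, and all $\epsilon,\delta>0$. Given independent examples of $c$ under $D$, it runs in time polynomial in $\dim(\mathcal C),1/\epsilon,1/\delta$, and outputs a strategy $\hat c$ that has error at most $\epsilon$ with probability at least $1-\delta$.*

As usual, hypotheses must be samplable in polynomial time but need not lie in $\mathcal C$. We also let the running time of $A$ depend polynomially on the length $N$ of a state. This only weakens the assumption of the reduction.

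## 3 Social Strategy Classes

For a state $\vec s$, let $f_a$ be the fraction of agents playing action $a$. Each $f_a$ is either zero or at least $1/N$. We consider three classes from [7].

- **Crowd affinity mixture strategies** play the distribution $\alpha\vec f+(1-\alpha)\vec w$, where $\alpha\in[0,1]$ and $\vec w$ is a distribution over actions.
- **Crowd affinity multiplicative strategies** play $a$ with probability $f_aw_a/Z_w$, where $\vec w\ge 0$ and $Z_w=\sum_b f_bw_b$. Weights may be zero or arbitrarily small. We assume only that the strategy is defined, meaning $Z_w>0$, on the states that occur with positive probability.
- **Agent affinity strategies** play $a$ with probability $\sum_{j:s_j=a}w_j$, where $\vec w$ is a distribution over agents.

## 4 The Reduction to I.I.D. Learning

### 4.1 The Main Theorem

Write $x_+=\max(x,0)$. We need two elementary facts. First, if $p$ and $q$ are distributions on a finite set, then the entries of $p-q$ sum to zero, so

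$$\|p-q\|_1=2\sum_x\big(p(x)-q(x)\big)_+=2\,\mathrm E_{x\sim p}\Big(1-\frac{q(x)}{p(x)}\Big)_+ . \tag{1}$$

Points with $p(x)=0$ add nothing to the middle sum, so no assumption on supports is needed. Second, for any numbers $r_j\ge0$,

$$\Big(1-\prod_j r_j\Big)_+\le\sum_j(1-r_j)_+ . \tag{2}$$

Indeed, lowering each $r_j$ to $\min(r_j,1)$ preserves the right side and cannot decrease the left. What remains is the union bound for independent events of probabilities $1-r_j$.

**Theorem 3 ([7, Theorem 6])** *Every polynomially learnable class $\mathcal C$ is polynomially learnable from collective behavior.*

**Proof:** For each agent $i$ and time $t\in\{1,\dots,T\}$, the pairs $\langle\vec s^{\,t-1},s_i^t\rangle$ taken from independent trajectories are independent examples of $c_i$ under the distribution of $\vec s^{\,t-1}$. Run $A$ on them with parameters $\epsilon/(NT)$ and $\delta/(NT)$ to obtain $\hat c_{it}$. Let $\hat M$ simulate the population with agent $i$ using $\hat c_{it}$ at time $t$. Learning and simulation both take polynomial time. With probability at least $1-\delta$, all $NT$ hypotheses have error at most $\epsilon/(NT)$. Fix such hypotheses.

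Draw a fresh trajectory from $Q_{\vec c}$ and set

$$r_{it}=\frac{\hat c_{it}(s_i^t\mid\vec s^{\,t-1})}{c_i(s_i^t\mid\vec s^{\,t-1})}.$$

The denominators are positive with probability one. The factor $P(\vec s^{\,0})$ cancels, so $Q_{\hat M}/Q_{\vec c}=\prod_{i,t}r_{it}$ on this trajectory. Hence

$$\begin{aligned}
\|Q_{\vec c}-Q_{\hat M}\|_1
&=2\,\mathrm E\Big(1-\prod_{i,t}r_{it}\Big)_+\\
&\le\sum_{i,t}2\,\mathrm E(1-r_{it})_+\\
&=\sum_{i,t}\mathrm E\,\big\|c_i(\vec s^{\,t-1})-\hat c_{it}(\vec s^{\,t-1})\big\|_1 .
\end{aligned}\tag{3}$$

The three steps are Equation 1 for the trajectory, Equation 2, and Equation 1 for the action $s_i^t$ conditioned on $\vec s^{\,t-1}$. The last sum is the total error of the $NT$ hypotheses, which is at most $\epsilon$. ■

### 4.2 Remarks on the Proof

A coupling proof must build a joint process, verify its marginals, and locate the first disagreement. A hybrid proof must define a process for each cut point and compute the distance between consecutive hybrids by summing out their common future. Equation 3 needs none of these steps. Every expectation is taken under the true process, so each term is already the quantity that $A$ controls. The hybrid proof is itself short, and the gain over it is that the only step involving several actions is now an inequality between numbers.

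Training separately at each time removes the need for the experimental distribution. If one hypothesis per agent is preferred, as in [7], train $\hat c_i$ on $\langle\vec s^{\,t-1},s_i^t\rangle$ with $t$ chosen uniformly for each trajectory, and put $\hat c_{it}=\hat c_i$. The last line of Equation 3 is then $T$ times the sum of the $N$ errors. Thus $N$ calls to $A$ at accuracy $\epsilon/(NT)$ suffice, where [7] asks for $(\epsilon/(NT))^2$.

The proof includes deterministic strategies and allows a different known class for each agent. For history-dependent strategies, replace $\vec s^{\,t-1}$ throughout by the history up to time $t-1$.

## 5 Learning Social Strategy Classes

By Theorem 3, it remains to learn one strategy from examples $\langle\vec s,y\rangle$ under an arbitrary distribution $D$. All expectations in this section are over one such example. We take $\epsilon,\delta\in(0,1)$, with $\epsilon$ rounded down to the reciprocal of an integer.

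Both algorithms estimate some averages and return any parameters approximately consistent with them. They rely on two standard results.

- **Hoeffding's inequality** [4], combined with the union bound. Given $n$ statistics with values in $[0,1]$ and $\lceil\ln(2n/\delta)/(2\tau^2)\rceil$ independent examples, with probability at least $1-\delta$ every empirical mean differs from its expectation by strictly less than $\tau$. We then call the estimates *$\tau$-accurate*.
- **Linear programming** [8]. In polynomial time one can find a rational solution to a system of non-strict linear inequalities with rational coefficients, or determine that none exists.

If its system has no solution, an algorithm returns an arbitrary strategy. We show that this never happens when the estimates are $\tau$-accurate.

### 5.1 Learning Mixture Models

A mixture strategy is a convex combination of $K+1$ known strategies: the one that plays $\vec f$, and the $K$ constant ones. An agent affinity strategy is a convex combination of $N$ known strategies, each of which copies one agent. Both problems are therefore instances of linear regression, and the proof below is the usual argument through the normal equations. Narasimhan, Parkes, and Singer [12] used a reduction to regression to learn influence functions in the closely related voter model.

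**Lemma 4** *Let $\phi_1,\dots,\phi_d$ be known strategies whose probabilities are rational and computable in polynomial time. Their convex combinations can be learned to error $\epsilon$, with probability at least $1-\delta$, in polynomial time from $O(K^2\epsilon^{-4}\log(2d/\delta))$ examples.*

**Proof:** For a probability vector $\mu$, write $c_\mu=\sum_j\mu_j\phi_j$, and let $c_\lambda$ be the target. Define

$$g_j(\mu)=\mathrm E\big[\phi_j(\vec s)\cdot(c_\mu(\vec s)-c_\lambda(\vec s))\big]
=\sum_k\mu_k\,\mathrm E[\phi_j(\vec s)\cdot\phi_k(\vec s)]-\mathrm E[\phi_j(y\mid\vec s)].$$

The right side involves $d^2+d$ means of observable statistics in $[0,1]$. Replace them by $\tau$-accurate estimates, with $\tau=\epsilon^2/(8K)$. This gives affine functions $\hat g_j$ that are within $2\tau$ of $g_j$ on all probability vectors.

Output $c_\mu$ for any probability vector $\mu$ with $|\hat g_j(\mu)|\le2\tau$ for all $j$. Such a vector exists because $g_j(\lambda)=0$. Then $|g_j(\mu)|\le4\tau$, and so

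$$\mathrm E\|c_\mu(\vec s)-c_\lambda(\vec s)\|_2^2=\sum_j(\mu_j-\lambda_j)\,g_j(\mu)\le8\tau .$$

By the Cauchy–Schwarz inequality, the error is at most $\sqrt{8K\tau}=\epsilon$. ■

Lemma 4 and Theorem 3 give the following result, whose first half is [7, Theorem 10].

**Theorem 5** *Crowd affinity mixture strategies and agent affinity strategies are both polynomially learnable from collective behavior.*

### 5.2 Learning Multiplicative Models

Let $\vec w$ be the true weights, and let $p_a=f_aw_a/Z_w$ be the true action probabilities at the random state $\vec s$. We use only the averages

$$R_{ab}=\mathrm E[f_a\,\mathrm I(y=b)]=\mathrm E[f_ap_b],$$

where $\mathrm I$ is the indicator function. They satisfy the *balance equations*

$$R_{ab}w_a=R_{ba}w_b ,$$

since both sides equal $w_aw_b\,\mathrm E[f_af_b/Z_w]$.

Kearns and Wortman use a similar relation to estimate the ratios $w_a/w_b$, and balance equations are the basis of spectral methods for ranking and choice models [11, 13]. Recovering the ratios is delicate when the weights have very different scales. Chierichetti et al. [2] handle this in a setting where the learner chooses the available actions. We avoid the issue by showing that *any* positive vector that nearly balances also predicts well, whether or not it is close to $\vec w$.

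**Lemma 6** *For every $\vec v$ with positive entries, the multiplicative strategy with weights $\vec v$ has error at most*

$$N\sum_{a\ne b}\frac{|R_{ab}v_a-R_{ba}v_b|}{v_a+v_b}.$$

**Proof:** Let $q_a=f_av_a/Z_v$, and put

$$\Delta_{ab}=f_ap_bv_a-f_bp_av_b=\frac{f_af_b}{Z_w}\,(v_aw_b-v_bw_a).$$

The last factor does not depend on the state, so $\Delta_{ab}$ never changes sign. Therefore

$$\mathrm E|\Delta_{ab}|=|\mathrm E\Delta_{ab}|=|R_{ab}v_a-R_{ba}v_b| .$$

Since $p$ and $q$ each sum to one,

$$q_a-p_a=\sum_b(q_ap_b-q_bp_a)=\sum_{b\ne a}\Delta_{ab}/Z_v .$$

Whenever $\Delta_{ab}\neq0$, both $f_a$ and $f_b$ are at least $1/N$, and so $Z_v\ge(v_a+v_b)/N$. Hence $\|q-p\|_1\le N\sum_{a\ne b}|\Delta_{ab}|/(v_a+v_b)$. Taking expectations proves the lemma. ■

The algorithm sets $\tau=\epsilon/(2NK^2)$ and computes empirical means $\hat R_{ab}$ from $O(N^2K^4\epsilon^{-2}\log(2K/\delta))$ examples. It outputs any weights $\vec v$ that solve the linear system

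$$v_a\ge1\quad\text{for all }a,\qquad |\hat R_{ab}v_a-\hat R_{ba}v_b|\le\tau(v_a+v_b)\quad\text{for all }a\ne b. \tag{4}$$

**Theorem 7 ([7, Theorem 13])** *Crowd affinity multiplicative strategies are polynomially learnable from collective behavior.*

**Proof:** Suppose the estimates are $\tau$-accurate, as happens with probability at least $1-\delta$. Any solution of (4) then satisfies $|R_{ab}v_a-R_{ba}v_b|\le2\tau(v_a+v_b)$. By Lemma 6, its error is at most $2NK^2\tau=\epsilon$.

To see that a solution exists, try $v_a=w_a+\gamma$ for a small $\gamma>0$. If $w_a+w_b>0$, the balance equations show that the constraint for $a,b$ holds strictly at $\gamma=0$, and hence for all small $\gamma$. If $w_a=w_b=0$, then $R_{ab}=R_{ba}=0$ and the constraint holds for every positive $\vec v$. The pair constraints are homogeneous, so dividing by $\gamma$ gives a solution of (4).

The class is thus polynomially learnable, and Theorem 3 applies. ■

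## 6 Conclusions and Future Work

The reduction of Kearns and Wortman follows from a bound on how far a product can fall below 1. Their two applications each follow from a system of linear inequalities, and neither requires recovering an agent's parameters.

The arguments of Section 5 use only that $\vec f$ is an efficiently computable rational probability vector whose nonzero entries are at least inverse polynomial. They therefore also apply to the network and crowd aversion variants in [7], with the factor $N$ in Lemma 6 replaced by the reciprocal of that lower bound.

All of our results concern the episodic model, in which the three theorems were originally stated. We have not treated the no-reset extension sketched in [7, Section 5.3], and it would be interesting to find an equally short complete analysis of it. Another direction is the agnostic setting [5], where the sign argument of Lemma 6 is no longer exact.
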